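# The level bundle method can converge sublinearly in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract** The level method of Lemaréchal, Nemirovskii and Nesterov minimizes a convex Lipschitz function over a compact convex set by projecting onto level sets of a cutting-plane model. When all cuts are kept, it has long been observed to reach accuracy $\varepsilon$ in about $n\log(1/\varepsilon)$ iterations in dimension $n$, whereas the classical guarantee is $O(\varepsilon^{-2})$. We show that no logarithmic bound holds. For every value of the level parameter, the worst-case number of iterations in the plane has the exact order $\varepsilon^{-1/2}$, whichever previous iterate is projected. The lower bound is attained, from a whole rectangle of initial points, by a maximum of one affine and two convex quadratic functions, whose coefficients depend on $\varepsilon$ and on the level parameter. When the current iterate is projected, we prove that $O(\varepsilon^{-1})$ iterations suffice in every fixed dimension. If, in addition, the level is recomputed only after the gap has dropped by a suitable fixed factor, the number of iterations is polylogarithmic in $1/\varepsilon$ in every fixed dimension.

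**Keywords** Convex optimization, Nonsmooth optimization, Level bundle method, Worst-case complexity

**Mathematics Subject Classification (2020)** 90C25 · 90C60 · 65K05

## 1 Introduction

We consider the problem

$$f_*:=\min_{x\in X}f(x),\tag{1}$$

where $X\subset\mathbb R^n$ is a nonempty compact convex set of diameter at most $D$, and $f:\mathbb R^n\to\mathbb R$ is convex. At a point $x_k\in X$, an oracle returns $f(x_k)$ and a subgradient $g_k$ with $\|g_k\|\le L$.

Bundle methods store this information as cuts $f_j^L$, and combine them into a model $f_k^M\le f$:

$$f_j^L(x):=f(x_j)+\langle g_j,x-x_j\rangle,\qquad f_k^M:=\max_{0\le j\le k}f_j^L .$$

No cut is ever discarded in this paper. The record, the lower bound and the gap are

$$f_k^{\rm best}:=\min_{0\le j\le k}f(x_j),\qquad f_k^{\rm low}:=\min_{x\in X}f_k^M(x),\qquad \Delta_k:=f_k^{\rm best}-f_k^{\rm low}.$$

A level method picks a stability center $\hat x_k\in\{x_0,\dots,x_k\}$ and computes

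$$x_{k+1}:=P_{\mathbb X_k}(\hat x_k),\qquad \mathbb X_k:=\{x\in X: f_k^M(x)\le f_k^{\rm lev}\}.\tag{2}$$

The original method [10] takes $\hat x_k=x_k$ and, for a parameter $\lambda\in(0,1)$,

$$f_k^{\rm lev}:=f_k^{\rm low}+\lambda\Delta_k .\tag{3}$$

Other centers are used in [2, 8, 15].

Our starting point is the work of van Ackooij, Bello Cruz and de Oliveira [1]. They obtain strong convergence by projecting $x_0$ onto a set of the same kind, in which the record serves as the level. They report that replacing the model by two half-spaces slows the method considerably. It is natural to ask how fast projections onto level sets are when the whole model is kept. The level in [1] moves each time the record improves, however slightly, and so does the level (3). We show that for (2)–(3) this feature decides the answer.

Put $\Lambda:=LD/\varepsilon$, and let $N(\varepsilon)$ be the first $k$ with $\Delta_k\le\varepsilon$. The estimate of [10] is $N(\varepsilon)=O(\Lambda^2)$. It is optimal among black-box methods when $n$ is of order $\Lambda^2$ or larger. In fixed dimension, other methods need only $O(n\log\Lambda)$ oracle calls [14]. Experiments suggest that the level method does equally well: Nemirovski [13] reports, as an empirical rule, a bound of about $n\log(V/\varepsilon)$ iterations, where $V$ is the variation of $f$ on $X$. We are not aware of an earlier proof or refutation of such a bound.

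We establish the following properties, for every $\lambda\in(0,1)$:

(i) With rule (3) and any choice of centers, there are problems on the unit square that need $\Omega(\Lambda^{1/2})$ iterations. There is also one fixed function, depending on $\lambda$, whose error after $k$ iterations is at least $k^{-2-o(1)}$.

(ii) With rule (3) and any choice of centers, $N(\varepsilon)=O(\Lambda^{(n-1)/2})$ for fixed $n\ge2$. Hence (i) is sharp in the plane.

(iii) With rule (3) and $\hat x_k=x_k$, $N(\varepsilon)=O(\Lambda)$ in every fixed dimension.

(iv) If $\hat x_k=x_k$ and (3) is applied only after the gap has dropped by a suitable fixed factor, then $N(\varepsilon)$ is polylogarithmic in $\Lambda$ in every fixed dimension. The dimension-free bound $O(\Lambda^2)$ is preserved.

Property (i) refutes the empirical rule, even if the factor $n$ is replaced by a constant depending on the problem and the logarithm by any power of it. Property (iv) identifies the small updates of the level as the cause.

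The closest earlier results are the following.

- The usual packing argument for cutting-plane methods gives $O(\Lambda^n)$ iterations; see [9, Proposition 1] for Kelley's method [7]. For $n\ge2$ this does not improve on $O(\Lambda^2)$.
- Lin and Zhang [11, 12] prove linear convergence of certain level and proximal bundle methods under piecewise smoothness and quadratic growth. Their rates depend on a condition number.
- Pang [16] gives slow examples for Haugazeau's method, which keeps only two half-spaces. The slowness in (i) occurs with unlimited memory.
- Holding the level fixed over a block of iterations is an established device [3, 4]. The contribution in (iv) is the polylogarithmic estimate.

Section 2 states the algorithm. Section 3 proves (i), and Section 4 proves (ii)–(iv) and collects the results in Theorem 1. Section 5 discusses their limits.

### Notation

The norm $\|\cdot\|$ is Euclidean, and $P_S$ is the projection onto a closed convex set $S$. Inequalities between vectors are componentwise. The letter $C$ denotes constants that may change from line to line and depend only on $n$ and on the parameters $\lambda,\gamma$ of Algorithm 1.

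A finite sequence $y_1,\dots,y_N$ is *self-contracted* for a norm $\|\cdot\|_\circ$ if $\|y_{k+1}-y_i\|_\circ\le\|y_k-y_i\|_\circ$ whenever $k<i$. Stepanov and Teplitskaya [17] proved that, in a finite-dimensional normed space, the length of such a sequence is at most a constant times its diameter. The diameter is at most $2\|y_N-y_1\|_\circ$. Thus there is $\Gamma\ge1$, depending only on the space, such that

$$\sum_{k=1}^{N-1}\|y_{k+1}-y_k\|_\circ\le\Gamma\,\|y_N-y_1\|_\circ .\tag{4}$$

## 2 Level bundle method

An additional parameter $\gamma$ allows us to treat both level rules together.

**Algorithm 1** Level bundle algorithm

**Step 0.** (Initialization) Choose $\lambda\in(0,1)$, $\gamma\in(\max\{\lambda,1-\lambda\},1]$, $\varepsilon\ge0$ and $x_0\in X$. Set $k\leftarrow0$ and $\bar\Delta\leftarrow+\infty$.

**Step 1.** (Oracle call) Obtain $(f(x_k),g_k)$. Compute $f_k^{\rm best}$, $f_k^{\rm low}$ and $\Delta_k$.

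**Step 2.** (Stopping test) If $\Delta_k\le\varepsilon$, stop.

**Step 3.** (Level) If $\Delta_k\le\gamma\bar\Delta$, define $f_k^{\rm lev}$ by (3) and set $\bar\Delta\leftarrow\Delta_k$. Otherwise set $f_k^{\rm lev}\leftarrow f_{k-1}^{\rm lev}$.

**Step 4.** (Next iterate) Choose $\hat x_k\in\{x_0,\dots,x_k\}$ and compute $x_{k+1}$ by (2). Increase $k$ by one and return to Step 1.

The records are nonincreasing and the lower bounds are nondecreasing, so $\Delta_{k+1}\le\Delta_k\le\Delta_0\le LD$. For $\gamma=1$, rule (3) is therefore applied at every iteration. The method of [10] is the case $\gamma=1$, $\hat x_k=x_k$.

**Lemma 1** *Suppose the algorithm does not stop at iteration $k$, and let $s\le k$ be the last iteration at which (3) was applied. Then $\mathbb X_k\ne\emptyset$ and*

$$L\|x_{k+1}-x_k\|\ge f(x_k)-f_k^{\rm lev}\ge(\gamma-\lambda)\Delta_s .\tag{5}$$

*Proof* We have $\Delta_k\ge\gamma\Delta_s$. Hence

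$$f_k^{\rm low}\le f_s^{\rm best}-\gamma\Delta_s=f_k^{\rm lev}+(1-\lambda-\gamma)\Delta_s<f_k^{\rm lev},$$

and $\mathbb X_k\neq\emptyset$. Similarly, $f(x_k)\ge f_k^{\rm best}\ge f_s^{\rm low}+\gamma\Delta_s$, which is the second inequality in (5). The first follows from $f_k^L(x_{k+1})\le f_k^{\rm lev}$. □

## 3 Slow convergence in the plane

In this section $\gamma=1$ and $\varepsilon=0$. The centers are chosen arbitrarily in Step 4.

### 3.1 Definition of the test functions

Let $X=[0,1]^2$, and write $x=(u,w)$ and $x_k=(u_k,w_k)$. The initial point is any

$$x_0\in[\tfrac14,\tfrac12]\times[\tfrac18,\tfrac14].\tag{6}$$

Define the convex quadratic

$$e(x):=w-2u+u^2 .$$

Given numbers $\eta_m\in(0,1-\lambda)$ and $b_m\ge0$, indexed by $m\in\mathcal M$, put

$$s_m:=\frac1{16}\Big(\frac{\lambda^4}{4}\Big)^{m-1},\qquad \sigma_m:=\frac{\lambda^4s_m\eta_m^2}{2},\qquad a_m:=\frac{1-\eta_m}{\lambda}.$$

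Then $1<a_m<1/\lambda$ and $a_m\sigma_m\le1/32$. Let $f$ be the supremum over $m\in\mathcal M$ of the pieces

$$\varphi_m^0:=\sigma_mu-b_m,\qquad \varphi_m^1:=a_m\sigma_mu-b_m+e,\qquad \varphi_m^2:=\sigma_mu-b_m+2e .$$

We use two choices of the data.

*Instance A.* For an integer $K\ge2$, take $\mathcal M=\{1\}$, $\eta_1=(1-\lambda)/K$ and $b_1=0$. Thus

$$f=\max\{\sigma_1u,\ a_1\sigma_1u+e,\ \sigma_1u+2e\}.$$

*Instance B.* Take $\mathcal M=\{1,2,\dots\}$, $\eta_m=\lambda(1-\lambda)2^{-m^2}$ and $b_m=\lambda^3s_m\sigma_m/2$.

In both instances $f$ is finite and convex on $\mathbb R^2$, the sequences $\sigma_m$ and $b_m$ are decreasing, and $\inf_m b_m=0$. It follows that $f_*=f(0,0)=0$. Moreover,

$$b_m\le(\lambda b_m/\sigma_m)^2 .\tag{7}$$

This is trivial in Instance A, and is equivalent to $\eta_m^2\le\lambda$ in Instance B.

The supremum defining $f$ is attained whenever $u>0$. Indeed, in Instance B the numbers $\sigma_mu-b_m$ and $a_m\sigma_mu-b_m$ tend to zero and are eventually positive. The oracle returns the gradient of any active piece. We may take $L=5$ and $D=\sqrt2$.

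The idea of the construction is as follows. On the parabola $e=0$, the oracle returns a value slightly below the record. The level drops slightly, and the projection slides along a tangent of the parabola. Because $\sigma_m$ is tiny, this short move produces a model error larger than the gap. The next cut brings the iterate back to the parabola, and the cycle repeats.

### 3.2 The iterates

Call a cut *flat* if it comes from a piece $\varphi_m^0$, and *steep* otherwise. Since $e(x_0)\le-3/16$, the first cut is flat. Let $\mu(k)$ be the largest $m$ such that $\varphi_m^0$ is among the cuts $f_0^L,\dots,f_k^L$.

A steep cut generated at $x_j$ has the form

$$c\,\sigma_iu-b_i+d\,e_j(x),\qquad (c,d)\in\{(a_i,1),(1,2)\},\tag{8}$$

where

$$e_j(x):=e(x)-(u-u_j)^2=w-2(1-u_j)u-u_j^2 .$$

It is at most $f_k^{\rm lev}$ exactly when

$$w\le\frac{f_k^{\rm lev}+b_i}{d}+u_j^2+\Big(2(1-u_j)-\frac{c\,\sigma_i}{d}\Big)u .\tag{9}$$

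If $u_j\le1/2$, the coefficient of $u$ in (9) is at least $1/2$. Let $\omega_k(u)$ be the minimum of the right-hand sides of (9) over the steep cuts with $j\le k$. Put $\omega_k\equiv+\infty$ if there are none.

**Lemma 2** *In both instances, for every $k\ge0$ and with $\mu=\mu(k)$:*

(a) $f_k^{\rm low}=-b_\mu$;

(b) $u_{k+1}=\lambda\Delta_k/\sigma_\mu$ *and* $w_{k+1}=\min\{w_0,\omega_k(u_{k+1})\}$;

(c) $x_{k+1}\le x_k$ *and* $u_{k+1}\ge\lambda\max\{u_k,\ b_\mu/\sigma_\mu\}$.

*In particular, the algorithm never stops.*

*Proof* Assume the assertions for all smaller indices. Then $x_0\ge\dots\ge x_k$ and $0<u_k\le1/2$. If $k\ge1$, then (c) and (7) give

$$b_\mu\le b_{\mu(k-1)}\le u_k^2 .\tag{10}$$

The cut $\varphi_\mu^0$ is at least $-b_\mu$ on $X$. At the origin, every flat cut in the bundle is at most $-b_\mu$. Every steep cut is there at most $-u_j^2\le-u_k^2\le-b_\mu$. This proves (a), and shows that the origin minimizes the model.

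Put $U:=\lambda\Delta_k/\sigma_\mu$, so that $f_k^{\rm lev}=\sigma_\mu U-b_\mu$. For $j\le k$ we have $f(x_j)\ge\max\{0,\sigma_\mu u_k-b_\mu\}$. Therefore

$$U\ge\lambda\max\{u_k,\ b_\mu/\sigma_\mu\}>0 .$$

We claim that $z:=(U,\min\{w_0,\omega_k(U)\})$ satisfies $z\le x_k$.

- Suppose $k\ge1$ and $\mu=\mu(k-1)$. Neither the gap nor the level has increased. Hence $U\le u_k$ and $\omega_k(U)\le\omega_{k-1}(u_k)$.
- Otherwise, the cut at $x_k$ is $\varphi_\mu^0$. Then $\Delta_k\le\sigma_\mu u_k$, so $U=\lambda u_k$. This settles the case $k=0$. If $k\ge1$, then by (10) the level has risen by at most $(1-\lambda)b_{\mu(k-1)}\le(u_k-U)/2$. The slopes in (9) are at least $1/2$ and $d\ge1$. Hence again $\omega_k(U)\le\omega_{k-1}(u_k)$.

The claim follows, and so $z\le\hat x_k\le x_0$.

The piece $\varphi_\mu^0$ was active at a point with abscissa at least $U$, and it has the smallest slope among the flat cuts in the bundle. It is therefore the largest of them at $u=U$. Consequently

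$$\mathbb X_k=\{x\in X:\ u\le U,\ w\le\omega_k(u)\}.$$

This set contains the origin and $\omega_k$ is nondecreasing, so $z\in\mathbb X_k$.

Let $x\in\mathbb X_k$ and consider the two terms of $\langle\hat x_k-z,x-z\rangle$. The first is nonpositive because $u\le U$. If $\omega_k(U)\le w_0$, the second is nonpositive because $w\le\omega_k(U)$. If $\omega_k(U)>w_0$, the second vanishes, because $z$ and $\hat x_k$ both have ordinate $w_0$. Thus $z=P_{\mathbb X_k}(\hat x_k)$, which proves (b) and (c). □

The next lemma describes the cycle. Put $S_m:=[\lambda^3s_m,s_m]$.

**Lemma 3** *Let $m\in\mathcal M$. If $u_{k+1}\in S_m$ and $u_{k+1}\le(1-\eta_m)u_k$, then*

$$u_{k+2}=u_{k+1}\qquad\text{and}\qquad u_{k+3}=(1-\eta_m)u_{k+2}.$$

*Proof* We first show that $\mu(k)=m$ and that

$$a_i\sigma_iu-b_i<\sigma_mu-b_m\qquad\text{for all }u\in S_m\text{ and }i\ne m.\tag{11}$$

Only Instance B needs an argument. For $u\ge\lambda^3s_m$, the right-hand side of (11) is at least $\sigma_mu/2>0$.

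If $i>m$, then $a_i\sigma_i<\sigma_m/2$, so the inequality holds for all $u\ge\lambda^3s_m$. No piece of index $i$ has therefore been active so far, and $\mu(k)\le m$.

If $i<m$ and $u\le s_m$, then $a_i\sigma_iu<\lambda^3s_i\sigma_i/4<b_i$, which completes (11). Also $\lambda b_i/\sigma_i=\lambda^4s_i/2>s_m$, so Lemma 2(c) excludes $\mu(k)=i$.

Now drop the subscript $m$ and write $u:=u_{k+1}$. By (11), only pieces of index $m$ can be active at points with abscissa $u$. By Lemma 2 and the definition of $\sigma$,

$$f_k^{\rm lev}=\sigma u-b,\qquad f_k^{\rm best}+b=\Delta_k=\sigma u/\lambda,\qquad \eta^2u^2\ge2\sigma u/\lambda .$$

We claim that

$$e(x_{k+1})>\sigma u/\lambda .\tag{12}$$

If $w_{k+1}=w_0$, then $w_0\ge1/8\ge2u$ gives $e(x_{k+1})\ge u^2$, and (12) follows. Otherwise some steep cut (8) with $j\le k$ equals $\sigma u-b$ at $x_{k+1}$. We have $c\,\sigma_iu-b_i\le a\sigma u-b$, trivially if $i=m$ and by (11) if not. Thus

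$$e_j(x_{k+1})\ge-(a-1)\sigma u>-\sigma u/\lambda .$$

Since $u_j-u\ge u_k-u\ge\eta u$, we get $e(x_{k+1})>\eta^2u^2-\sigma u/\lambda$. This proves (12).

By (12), the only active piece at $x_{k+1}$ is $\varphi_m^2$, and its value exceeds $f_k^{\rm best}$. The record, the lower bound and the level are therefore unchanged, and $u_{k+2}=u$. At the abscissa $u$, the new cut imposes exactly $e\le0$. As $e(x_{k+1})>0$, Lemma 2(b) gives $e(x_{k+2})=0$.

Since $a>1$, the only active piece at $x_{k+2}$ is $\varphi_m^1$, and

$$f(x_{k+2})+b=a\sigma u=(1-\eta)\Delta_k .$$

Hence $\mu(k+2)=m$ and $\Delta_{k+2}=(1-\eta)\Delta_k$. Lemma 2(b) gives $u_{k+3}=(1-\eta)u$. □

**Proposition 1** *Let $\gamma=1$, let $x_0$ satisfy (6), and let the centers be arbitrary. In Instance A,*

$$f_K^{\rm best}-f_*\ge\frac{\lambda^7(1-\lambda)^2}{1024\,K^2}.\tag{13}$$

*In Instance B,*

$$f_k^{\rm best}-f_*\ge k^{-2}\exp\big(-C\sqrt{\log k}\big)\qquad\text{for all }k\ge2.\tag{14}$$

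*Proof* Fix $m\in\mathcal M$. We show that

$$u_k>\lambda^3s_m\qquad\text{for all }k\le(1-\lambda)/\eta_m .\tag{15}$$

This is clear if $u_k>s_m$ for every $k$. Otherwise let $k_1\ge1$ be the first index with $u_{k_1}\le s_m$. By Lemma 2(c), $u_{k_1}>\lambda s_m$.

Consider the ratios $u_{k+1}/u_k$ for those $k\ge k_1$ with $u_k\in S_m$. All of them are at least $\lambda$. At most one is smaller than $1-\eta_m$, since after such a ratio Lemma 3 applies repeatedly, and the remaining ones alternate between $1$ and $1-\eta_m$. By induction on $i$,

$$u_{k_1+i}>\lambda^2s_m(1-\eta_m)^i\ge\lambda^2s_m(1-i\eta_m)\ge\lambda^3s_m\qquad\text{for }0\le i\le(1-\lambda)/\eta_m .$$

As $u_k$ is nonincreasing, (15) follows. For the indices $k$ in (15), the inequality $f\ge\varphi_m^0$ yields

$$f_k^{\rm best}\ge\lambda^3s_m\sigma_m-b_m\ge\lambda^7s_m^2\eta_m^2/4 .$$

In Instance A this gives (13).

In Instance B take $m=\lceil\sqrt{\log_2k}\,\rceil$. Then $k\le2^{m^2}\le(1-\lambda)/\eta_m$ and $m^2\le\log_2k+2\sqrt{\log_2k}+1$. Substituting the values of $s_m$ and $\eta_m$ gives (14). □

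*Remark 1* Proposition 1 extends to every $n\ge2$ by adding variables on which $f$ does not depend. For a fixed rational $\lambda$, Instance A is described by $O(\log K)$ bits, so the number of iterations is exponential in the size of the data. Kelley's unstabilized method reaches the solution of the same instance by its second step.

*Remark 2* In Instance A, $f_k^{\rm low}=f_*$ for every $k$. Knowing the optimal value therefore does not help rule (3). The bound (13) also covers variants that initialize the lower bound by minimizing the first cut and raise it only when the level set is empty.

## 4 Complexity analysis

We return to the general problem (1), with $0<\varepsilon<LD$. We treat separately the case in which the level is recomputed at every iteration and the case in which it stays fixed.

### 4.1 Level updated at every iteration

The first estimate uses only the inclusion $x_{k+1}\in\mathbb X_k$. Its proof moves points along their normals, as in the polytope approximation arguments of Dudley [6] and of Bronshteyn and Ivanov [5].

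**Proposition 2** *Let $\gamma=1$ and $n\ge2$. For any choice of centers, $N(\varepsilon)\le C\Lambda^{(n-1)/2}$.*

*Proof* Suppose $\Delta_T>\varepsilon$. For $j\le T$ put $E_j:=f(x_j)-f_T^{\rm low}>\varepsilon$. If $j<i\le T+1$, then

$$f_j^L(x_i)\le f_{i-1}^{\rm lev}\le\lambda f(x_j)+(1-\lambda)f_T^{\rm low}.$$

Together with convexity, this gives

$$\langle g_j,x_i-x_j\rangle\le\begin{cases}-(1-\lambda)E_j&\text{if }j<i\le T+1,\\ E_i-E_j&\text{if }i,j\le T.\end{cases}\tag{16}$$

In particular, $\|g_j\|D\ge(1-\lambda)E_j$.

Let $\kappa:=(1-\lambda)/4$. For integers $p,r\ge0$ set $E:=\varepsilon(1+\kappa)^p$ and $G:=2^{-r}L$. Let $J$ be the set of $j\le T$ such that

$$E\le E_j<(1+\kappa)E\qquad\text{and}\qquad G/2<\|g_j\|\le G .$$

These classes partition $\{0,\dots,T\}$. Fix a nonempty class, and put $\delta:=2\kappa E/G\le D/2$ and $\nu_j:=g_j/\|g_j\|$.

For $i,j\in J$, (16) shows that $\langle\nu_j,x_i-x_j\rangle$ is at most $\delta$, and at most $-2\delta$ if $i>j$. Hence $\langle\nu_i-\nu_j,x_i-x_j\rangle\ge\delta$ for $i\ne j$. The points $z_j:=x_j+D\nu_j$ thus satisfy

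$$\|z_i-z_j\|^2\ge4D\langle\nu_i-\nu_j,x_i-x_j\rangle\ge4D\delta .$$

The open balls of radius $\rho:=\sqrt{D\delta}\in[\delta,D]$ around them are disjoint.

Let $Q:=\operatorname{conv}\{x_i:i\in J\}$. It contains $x_j$ and lies in the half-space $\langle\nu_j,\cdot-x_j\rangle\le\delta$. Hence $D-\delta\le\operatorname{dist}(z_j,Q)\le D$, and all the balls lie in the shell

$$\{z:\ D-2\rho<\operatorname{dist}(z,Q)<D+\rho\}.$$

This shell has volume at most $C\rho D^{n-1}$. For $2\rho\le D$ this follows from Steiner's formula, and otherwise it holds because the shell lies in a ball of radius $3D$. Therefore

$$|J|\le C(D/\rho)^{n-1}\le C\big(\Lambda\,2^{-r}(1+\kappa)^{-p}\big)^{(n-1)/2}.$$

Summing over $p$ and $r$ gives $T+1\le C\Lambda^{(n-1)/2}$. □

The sets $\mathbb X_k$ need not be nested, because the level may rise. The next proof makes them nested by a homothety and then applies (4). Self-contraction has been used for projections onto nested sets in online optimization; see [18]. We also recall from that literature the device of recording perturbations in an extra coordinate.

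**Proposition 3** *Let $\gamma=1$ and $\hat x_k=x_k$. Then $N(\varepsilon)\le C\Lambda$.*

*Proof* Consider iterations $s,\dots,T$ with $\Delta_T>\varepsilon$ and $\Delta_T\ge(1-\lambda/2)\Delta_s$. Place the origin at a minimizer of $f_T^M$ over $X$. For $s\le k\le T$,

$$h_k:=f_k^{\rm lev}-f_T^{\rm low}\ge\Delta_T-(1-\lambda)\Delta_s\ge\lambda\Delta_s/2 .$$

The level rises only through the lower bound, so

$$\sum_{k=s+1}^T\max\{h_k-h_{k-1},0\}\le f_T^{\rm low}-f_s^{\rm low}\le\Delta_s-\Delta_T\le\lambda\Delta_s/2 .$$

Define $\rho_{s-1}=\rho_s:=1$ and $\rho_k:=\rho_{k-1}\min\{1,h_{k-1}/h_k\}$ for $s<k\le T$. The last two displays give $\log(1/\rho_T)\le1$, so $\rho_k\ge1/3$ throughout.

Let $s<k\le T$, $x\in\mathbb X_k$ and $t:=\rho_k/\rho_{k-1}$. Then $tx\in X$, and by convexity

$$f_{k-1}^M(tx)\le f_T^{\rm low}+th_k\le f_{k-1}^{\rm lev}.$$

Thus $\rho_k\mathbb X_k\subseteq\rho_{k-1}\mathbb X_{k-1}$.

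Put $y_k:=\rho_{k-1}x_k\in X$ for $s\le k\le T+1$. The point $y_{k+1}$ is the projection of $\rho_kx_k$ onto $\rho_k\mathbb X_k$, and this set contains $y_i$ for every $i>k$. Hence

$$\|y_{k+1}-y_i\|\le\|\rho_kx_k-y_i\|\le\|y_k-y_i\|+D(\rho_{k-1}-\rho_k).$$

Adding $D(\rho_k-\rho_{i-1})$ to both sides shows that $Y_k:=(y_k,D\rho_{k-1})$ is self-contracted for the norm $\|(y,r)\|_\circ:=\|y\|+|r|$ on $\mathbb R^{n+1}$. Its diameter is at most $2D$. By (5),

$$\|Y_{k+1}-Y_k\|_\circ\ge\rho_k\|x_{k+1}-x_k\|\ge\frac{(1-\lambda)\Delta_s}{6L}.$$

Inequality (4) now gives $T-s+1\le CLD/\Delta_s$.

Split the iterations with $\Delta_k>\varepsilon$, from left to right, into maximal groups of this kind. Their initial gaps exceed $\varepsilon$ and decrease at least geometrically, with ratio $1-\lambda/2$. Summation proves the result. □

### 4.2 Level kept fixed

In this subsection $\hat x_k=x_k$. We consider iterations $s,\dots,T$ at which the algorithm does not stop and, for some $\tau\in\mathbb R$ and $\delta>0$,

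$$f_k^{\rm lev}=\tau,\qquad \delta_k:=f(x_k)-\tau\ge\delta .\tag{17}$$

Iteration indices range over $\mathcal I:=\{s+1,\dots,T\}$, and constants depend only on $n$. Put $\ell_j:=f_j^L-\tau$ and $v_j:=x_{j+1}-x_j$. Then

$$\ell_j(x_j)=\delta_j,\qquad \ell_j(x_i)\le\delta_i\ \text{ for all }i,\qquad \ell_j(x_i)\le0\ \text{ for }i>j.\tag{18}$$

By (5), $\delta\le\delta_j\le L\|v_j\|\le LD$. We write $\mathcal L:=1+\log(LD/\delta)\ge1$.

The sets $\mathbb X_s\supseteq\dots\supseteq\mathbb X_T$ are nested, so $x_s,\dots,x_{T+1}$ is self-contracted. Thus (4) holds, with the Euclidean constant $\Gamma$, for every block of consecutive iterates.

We first show that few cuts can be bounded from below at each other's predecessors.

**Lemma 4** *Let $j_1<\dots<j_M$ satisfy $\ell_{j_q}(x_{j_p})\ge-n\delta_{j_p}$ whenever $p<q$. Then $M\le C\mathcal L$.*

*Proof* Assume $0\in X$, and define vectors in $\mathbb R^{n+1}$ by

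$$y_p:=(x_{j_p}/D,\,1)/\delta_{j_p},\qquad \alpha_q:=(Dg_{j_q},\,\ell_{j_q}(0)).$$

Then $\|y_p\|\le2/\delta$, $\|\alpha_q\|\le3LD$ and $\langle\alpha_q,y_p\rangle=\ell_{j_q}(x_{j_p})/\delta_{j_p}$.

Let $Y_q$ be the convex hull of $\pm y_1,\dots,\pm y_q$ and of the ball of radius $1/(3LD)$ centered at zero. By (18) and the hypothesis, $|\langle\alpha_q,y\rangle|\le n$ for all $y\in Y_q$.

Split $1,\dots,M$ into consecutive groups. If the current group began at $r$, begin a new one at the first $q$ with $y_q\notin2Y_r$. For such a $q$, the set $\frac34y_q+\frac14Y_r$ lies in $Y_q$ and is disjoint from $Y_r$. Hence

$$\operatorname{vol}Y_q\ge(1+4^{-n-1})\operatorname{vol}Y_r .$$

Since $\operatorname{vol}Y_M/\operatorname{vol}Y_1\le(6LD/\delta)^{n+1}$, there are at most $C\mathcal L$ groups.

In the group that begins at $r$, use the norm $\|\alpha\|_r:=\max_{y\in Y_r}|\langle\alpha,y\rangle|$. Every $\alpha_q$ of the group has norm at most $n$. For $p<q$ in the group, (18) gives $\langle\alpha_q-\alpha_p,y_q\rangle\ge1$, and so $\|\alpha_q-\alpha_p\|_r\ge1/2$. By comparison of volumes, the group has at most $(4n+1)^{n+1}$ members. □

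Say that $t$ *sees* $i$ if $\langle v_t,x_{t+1}-x_i\rangle>0$. The next lemma supplies cuts to which Lemma 4 applies.

**Lemma 5** *For each $t\in\mathcal I$ there is a set $B_t\subseteq\{s+1,\dots,t\}$, with $t\in B_t$ and $|B_t|\le n$, that has the following property. If $t$ sees every index of a nonempty set $S\subseteq\mathcal I$, then some $j\in B_t$ satisfies*

$$j\ge\min S\qquad\text{and}\qquad\ell_j(x_i)\ge-n\delta_i\ \text{ for all }i\in S.$$

*Proof* By the characterization of a projection, the convex set

$$Z:=\{x\in\mathbb X_s:\ \langle v_t,x_{t+1}-x\rangle>0\}$$

does not meet $\mathbb X_t$. Thus $Z$ and the half-spaces $\{\ell_j\le0\}$, $s<j\le t$, have no common point. By Helly's theorem, the same is true of at most $n+1$ of these sets. One of them is $Z$, because all the half-spaces contain $x_{t+1}$. Let $B_t$ index the others.

Then $\max_{j\in B_t}\ell_j>0$ on $Z$. Since $x_t\in Z$, (18) forces $t\in B_t$.

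The polytope $Q:=\operatorname{conv}\{x_i:i\in S\}$ lies in $Z$, and $\ell_j\le0$ on $Q$ for $j<\min S$. By the minimax theorem, some convex combination $\sum_j\theta_j\ell_j$, taken over $j\in B_t$ with $j\ge\min S$, is positive on $Q$. Choose $j$ with $\theta_j\ge1/n$. By (18), $\theta_j\ell_j(x_i)>-\delta_i$ for every $i\in S$. □

A step need not see all earlier iterates, because the center moves. We therefore sort the steps by direction. Let $\beta:=1/(12\Gamma)$, and fix a $\beta$-net $d_1,\dots,d_H$ of the unit sphere. The convex cones

$$\mathcal C_c:=\{y:\ \langle y,d_c\rangle\ge(1-\beta^2/2)\|y\|\},\qquad c=1,\dots,H,$$

cover $\mathbb R^n$. A unit vector belongs to $\mathcal C_c$ exactly when it is within $\beta$ of $d_c$. Give each $t$ one *color* $c$ such that $v_t\in\mathcal C_c$.

For an interval of indices $J\subseteq\mathcal I$, define

$$r_c(J):=\max\{|B_t\cap J|:\ t\in J\text{ has color }c\},\qquad r(J):=\sum_{c=1}^Hr_c(J),$$

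where $\max\emptyset=0$. We call $r(J)$ the *rank* of $J$. Each $r_c$ is monotone under inclusion, and $1\le r(J)\le nH$ for nonempty $J$.

**Lemma 6** *If an interval $I\subseteq\mathcal I$ contains $M$ disjoint nonempty subintervals of rank $r(I)$, then $M\le(C\mathcal L)^{H+1}$.*

*Proof* Each such subinterval $J$ has $r_c(J)=r_c(I)$ for all $c$. Hence, for every color $c$ that occurs in $I$,

$$\text{there is }t\in J\text{ of color }c\text{ with }B_t\cap I\subseteq J.\tag{19}$$

*Selection of separated intervals.* The length $\sum_{t\in J}\|v_t\|$ lies between $\delta/L$ and $\Gamma D$. So for some $l>0$, at least $M/(C\mathcal L)$ of the subintervals have length in $[l,2l)$. Fix an integer $G>16\Gamma^2$. Keep the first of these subintervals and every $G$-th one after it.

We obtain $J_1<\dots<J_{M'}$ with $M'\ge M/(C\mathcal L)$. Put $z_p:=x_{\min J_p}$. By (4),

$$\|z_q-z_p\|\ge Gl/\Gamma\qquad\text{for }p<q.\tag{20}$$

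For $i\in J_p$, both $x_i$ and $x_{i+1}$ are within $2l$ of $z_p$.

*Selection of a direction.* Call a subsequence of $(z_p)$ a $c$-chain if its consecutive differences lie in $\mathcal C_c$. All its forward differences then lie in $\mathcal C_c$.

As in the proof of the Erdős–Szekeres theorem, label $p$ by the $H$ lengths of the longest $c$-chains ending at $z_p$. For $p<q$, the vector $z_q-z_p$ lies in some cone, so the labels are distinct. There is therefore a chain with $R\ge(M')^{1/H}$ members.

It suffices to prove $R\le C\mathcal L$, and we may assume $R\ge2$. Renumber the intervals and points of this chain from $1$ to $R$, and let $d$ be the axis of its cone. By (4),

$$\sum_{t=\min J_1}^{\min J_2-1}\langle v_t,d\rangle=\langle z_2-z_1,d\rangle\ge\tfrac12\|z_2-z_1\|\ge\frac1{2\Gamma}\sum_{t=\min J_1}^{\min J_2-1}\|v_t\| .$$

So some $t\in I$ has $\langle v_t,d\rangle\ge\|v_t\|/(2\Gamma)$. For each $q$, use (19) to choose $t_q\in J_q$ with the same color as $t$.

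The unit vector $\bar v_q:=v_{t_q}/\|v_{t_q}\|$ satisfies $\langle\bar v_q,d\rangle\ge1/(2\Gamma)-2\beta$. For $p<q$ and $i\in J_p$, (20) then gives

$$\langle\bar v_q,x_{t_q+1}-x_i\rangle\ge\Big(\frac1{2\Gamma}-3\beta\Big)\|z_q-z_p\|-4l\ge\frac{Gl}{4\Gamma^2}-4l>0 .$$

Thus $t_q$ sees every index in $J_1\cup\dots\cup J_{q-1}$.

*Selection of cuts.* Take any $j_1\in J_1$. Given $j_p\in J_p$ for $p<q$, apply Lemma 5 to $t_q$ and $S=\{j_1,\dots,j_{q-1}\}$. It provides $j_q\in B_{t_q}$ with $j_1\le j_q\le t_q$. Then $j_q\in I$, and (19) gives $j_q\in J_q$. The indices $j_1<\dots<j_R$ satisfy the hypothesis of Lemma 4, so $R\le C\mathcal L$. □

**Proposition 4** *Let $\hat x_k=x_k$, and suppose (17) holds for $s\le k\le T$. Then $T-s+1\le(C\mathcal L)^{nH(H+1)}$, where $C$ and $H$ depend only on $n$.*

*Proof* Let $M_0$ be the bound in Lemma 6. Let $N_r$ be the largest cardinality of an interval in $\mathcal I$ of rank at most $r$, so that $N_0=0$.

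Scan an interval of rank $r\ge1$ from left to right, closing a subinterval as soon as its rank reaches $r$. Each closed subinterval has at most $N_{r-1}+1$ elements, and the remainder has at most $N_{r-1}$. By Lemma 6, at most $M_0$ subintervals are closed. Hence

$$N_r+1\le(M_0+1)(N_{r-1}+1),$$

and $|\mathcal I|+1\le(M_0+1)^{nH}$. □

### 4.3 Complexity

The following theorem gives properties (i)–(iv) in precise form.

**Theorem 1** *Consider Algorithm 1, with all cuts kept, applied to problem (1) in dimension $n\ge2$. Let $\lambda\in(0,1)$, $0<\varepsilon<LD$ and $\Lambda=LD/\varepsilon$.*

(a) *Let $\gamma=1$, with any choice of centers. For every initial point in (6), Instances A and B satisfy (13) and (14), respectively, when the stopping test is omitted. In particular, the method does not converge linearly on Instance B.*

(b) *If $\gamma=1$, then $N(\varepsilon)\le C\Lambda^{(n-1)/2}$ for any choice of centers. For $n=2$, the worst-case value of $N(\varepsilon)$ has the exact order $\Lambda^{1/2}$ as $\Lambda\to\infty$.*

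(c) *If $\gamma=1$ and $\hat x_k=x_k$, then $N(\varepsilon)\le C\Lambda$.*

(d) *If $\max\{\lambda,1-\lambda\}<\gamma<1$ and $\hat x_k=x_k$, then*

$$N(\varepsilon)\le\min\big\{C(1+\log\Lambda)^{p},\ C'\Lambda^2\big\},$$

*where $p$ depends only on $n$, and $C'$ only on $\lambda$ and $\gamma$.*

*Proof* Item (a) is Proposition 1, and item (c) is Proposition 3.

The upper bound in (b) is Proposition 2. For the lower bound, take Instance A with the largest $K$ for which the right-hand side of (13) exceeds $\varepsilon$. Since $\Delta_K\ge f_K^{\rm best}-f_*$, we have $N(\varepsilon)>K$. Rescaling $x$ and $f$ gives arbitrary values of $L$ and $D$.

For (d), split the iterations preceding $N(\varepsilon)$ into periods, each beginning with an application of (3). The initial gaps $\Delta_s$ of the periods lie in $(\varepsilon,LD]$ and decrease at least geometrically, with ratio $\gamma$. So there are at most $1+\log\Lambda/\log(1/\gamma)$ periods. By Lemma 1, each satisfies (17) with $\delta=(\gamma-\lambda)\varepsilon$. Proposition 4 gives the first bound, with $p=nH(H+1)+1$.

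Within a period $s,\dots,T$, the point $x_{T+1}$ belongs to every $\mathbb X_k$. Hence

$$\|x_{k+1}-x_{T+1}\|^2\le\|x_k-x_{T+1}\|^2-\|x_{k+1}-x_k\|^2 .$$

By (5), the period has at most $\big(LD/((\gamma-\lambda)\Delta_s)\big)^2$ iterations. Summation over the periods gives the second bound. □

## 5 Concluding remarks

The level method with complete memory need not converge linearly, and its worst-case complexity in the plane is $\Theta(\varepsilon^{-1/2})$. The lower bound holds whether one projects the current iterate, the best iterate or the initial point.

For the method of [10], Proposition 4 shows that in fixed dimension every stretch of iterations with a constant level has polylogarithmic length. A slow run must therefore change its level many times. The test in Step 3 with $\gamma<1$ prevents this and requires no additional oracle call.

The results have limits. They concern exact oracles and exact projections, and the slow functions are tuned to $\lambda$. They do not cover the algorithm of [1] itself, which interleaves its projections with proximal steps. For $n\ge3$, the worst-case exponent of the method of [10] lies between $1/2$ and $1$, and we have not determined it. Finally, the exponent $p$ in Theorem 1(d) grows very quickly with $n$, so that estimate does not explain the linear dependence on the dimension seen in experiments.

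## References

1. W. van Ackooij, J.Y. Bello Cruz, and W. de Oliveira, *A strongly convergent proximal bundle method for convex minimization in Hilbert spaces*, research report, 2013; Optimization, 65 (2016), pp. 145–167.
2. J.Y. Bello Cruz and W. de Oliveira, *Level bundle-like algorithms for convex optimization*, Journal of Global Optimization, 59 (2014), pp. 787–809.
3. A. Ben-Tal and A. Nemirovski, *Non-Euclidean restricted memory level method for large-scale convex optimization*, Mathematical Programming, 102 (2005), pp. 407–456.
4. U. Brännlund, K.C. Kiwiel, and P.O. Lindberg, *A descent proximal level bundle method for convex nondifferentiable optimization*, Operations Research Letters, 17 (1995), pp. 121–126.
5. E.M. Bronshteyn and L.D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Mathematical Journal, 16 (1975), pp. 852–853.
6. R.M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, Journal of Approximation Theory, 10 (1974), pp. 227–236.
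7. J.E. Kelley, *The cutting-plane method for solving convex programs*, Journal of the Society for Industrial and Applied Mathematics, 8 (1960), pp. 703–712.
8. K.C. Kiwiel, *Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities*, Mathematical Programming, 69 (1995), pp. 89–109.
9. G. Lan, *Complexity of stochastic dual dynamic programming*, arXiv:1912.07702.
10. C. Lemaréchal, A. Nemirovskii, and Yu. Nesterov, *New variants of bundle methods*, Mathematical Programming, 69 (1995), pp. 111–147.
11. Z. Lin and Z. Zhang, *Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization*, arXiv:2601.14680.
12. Z. Lin and Z. Zhang, *Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration*, arXiv:2609.11480.
13. A. Nemirovski, *Efficient Methods in Convex Programming*, lecture notes, Technion, 1994–1995.
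14. A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
15. W. de Oliveira and C. Sagastizábal, *Level bundle methods for oracles with on-demand accuracy*, Optimization Methods and Software, 29 (2014), pp. 1180–1209.
16. C.H.J. Pang, *First order constrained optimization algorithms with feasibility updates*, arXiv:1506.08247.
17. E. Stepanov and Y. Teplitskaya, *Self-contracted curves have finite length*, Journal of the London Mathematical Society, 96 (2017), pp. 455–481.
18. R. Vaze and A. Sinha, *$O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization*, preprint, 2025.
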